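# SoFlow without Smoothness: A Sharp Step-Size Threshold for One-Step Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Solution Flow Models (SoFlow) learn a one-step generator from a finite-difference consistency loss with relative step size $r$. Their error bound requires a uniformly small loss, a network with bounded second derivatives, and a Lipschitz velocity field. We give a guarantee that needs none of these. For any measurable network and any data with finite total variance $V$, the mean consistency error under the training distribution, plus a boundary term, bounds the distance from the output to an exact sample. The bound holds outside an event of probability at most $12r(I+V)$, where $I$ is the mutual information between a data point and its least noisy version. We also prove that this threshold is sharp up to constants. For some data with entropy and variance at most $K$, a model can have loss $e^{-\Omega(rK)}$ and still miss the data with probability $1-e^{-\Omega(rK)}$.

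| Result | Loss | Network | Cost of a finite step |
|---|---|---|---|
| Luo et al. (2025) | supremum | second derivatives bounded by $H$ | error $O(Hr)$ |
| Lyu et al. (2023) | mean square | Lipschitz | grows with the Lipschitz constant |
| Theorem 1 | mean | measurable | failure probability $12r(I+V)$ |

**Table 1: Guarantees for consistency losses with a finite step.** Theorem 5 shows that the threshold in the last row is optimal.

## 1 Introduction

Flow Matching (Lipman et al., 2023) generates data by integrating an ordinary differential equation (ODE), at the price of many network evaluations. Few-step models learn the solution of this ODE instead. SoFlow (Luo et al., 2025) does so by asking that the prediction remain unchanged after one short Euler step, which avoids differentiating the network in its inputs.

The main error bound of Luo et al. (2025, Appendix E) turns this local condition into a global one:
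$$|f_\theta(x,t,s)-f(x,t,s)|\le (t-s)\big(e_{\max}+H(t-s)r\big).\tag{1}$$
Here $f$ is the true solution function, $e_{\max}$ bounds the normalized loss at every input, and $H$ controls second derivatives of the network. Training, however, controls only an average of the loss, and it does not control $H$. Already for data supported on two points, the true noise-to-data map is discontinuous and the velocity is not uniformly Lipschitz.

In this work, we show that an information quantity of the data can take the place of all smoothness assumptions. The difficulty is a shift in distribution. Errors accumulate along Euler trajectories, whereas the loss is measured on noised data. We prove that, after discarding a small fraction of the trajectories, the remaining ones are dominated by the training distribution at all steps simultaneously, with constant one.

We then show that the discarded fraction has the right order. When the step is too large, Euler trajectories gather in a set that the training distribution almost never visits, and the loss no longer constrains the generated samples. Together, the two results locate the largest step size at which the loss certifies generation.

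## 2 Related Work

**Guarantees for Few-step Generative Models.** Telescoping a consistency error along a numerical trajectory goes back to Song et al. (2023). Their bound and the Wasserstein bounds of Lyu et al. (2023) assume a Lipschitz network. Li, Huang and Wei (2024) treat conditional targets under a Lipschitz assumption on the true flow map. Chen et al. (2025) allow general data, but define the loss through exact ODE steps. Boffi et al. (2025) and Li, Wan and Zhu (2026) bound the error by a differential residual, and Wang et al. (2026) give finite-sample rates for the differential MeanFlow update. Exact steps and differential residuals do not produce the shift caused by a finite Euler step.

**Discretization of the Velocity ODE.** For the linear schedule, an Euler step is a DDIM step. Li, Wei, Chi and Chen (2024) prove total variation rates for deterministic sampling that are nearly linear in the dimension. Liang et al. (2025) and Tang and Yan (2025) replace the ambient dimension by an intrinsic one. These are the closest earlier arguments, and we take from them the idea of tracking a density ratio along the discrete trajectory. Summing discretization errors through the decay of the posterior variance follows Benton et al. (2024). Our contributions are a one-sided comparison that is valid at every point, its use for arbitrary networks, and the matching lower bound.

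## 3 Preliminary: Flow Matching

Let $x_0\sim p_0$ be data in $\mathbb R^n$ with $V=\mathbb E|x_0-\mathbb Ex_0|^2<\infty$, and let $x_1$ be an independent standard Gaussian vector. We use the linear schedule
$$x_t=(1-t)x_0+tx_1\sim p_t,\qquad v(x,t)=\mathbb E[x_1-x_0\mid x_t=x].$$
We write $|\cdot|$ for the Euclidean norm and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for $1\le q<\infty$.

Let $I_\tau=I(x_0;x_\tau)$ be the mutual information in nats. It is at most the entropy $\mathrm{Ent}(x_0)$ for discrete data. If $V\le n$, the Gaussian capacity bound gives $I_\tau\le n\log(1/\tau)$.

Define
$$m(\gamma)=\mathbb E\big|x_0-\mathbb E[x_0\mid \gamma x_0+x_1]\big|^2.$$
This function is nonincreasing and $m(0)=V$. We use the I–MMSE identity of Guo et al. (2005), which holds for all data with a finite second moment:
$$I_\tau=\int_0^{(1-\tau)/\tau}\gamma\, m(\gamma)\,d\gamma.\tag{2}$$

## 4 Error Bounds without Smoothness

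### 4.1 Formulations

Fix $0\le s<t\le1$ and $0<r\le1/2$. A model is any measurable map $f_\theta(x,t,s)$, which we may write as $x+(s-t)F_\theta(x,t,s)$. The quantity assumed small in (1) is the residual
$$\Delta_\theta(x,t)=f_\theta(x,t,s)-f_\theta\big(x+(l-t)v(x,t),\,l,\,s\big),\qquad l=t+(s-t)r.$$
Iterating the choice of $l$ produces a mesh and an Euler chain:
$$t_k=s+(1-r)^k(t-s),\qquad X_{k+1}=X_k-(t_k-t_{k+1})v(X_k,t_k),\qquad X_0=X\sim p_t.$$
For any $N\ge1$, put $\tau=t_N$. The residuals telescope:
$$f_\theta(X,t,s)=\sum_{k<N}\Delta_\theta(X_k,t_k)+f_\theta(X_N,\tau,s).\tag{3}$$

We measure the model only under the training distribution, through
$$\mathcal E_q=\sum_{k<N}\|\Delta_\theta(x_{t_k},t_k)\|_q,\qquad \mathcal B_q=\|f_\theta(x_\tau,\tau,s)-x_s\|_q .$$
The hypothesis of (1), namely $|\Delta_\theta|\le e_{\max}(t-l)$ everywhere, implies $\mathcal E_q\le(t-s)e_{\max}$. The boundary term satisfies
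$$\mathcal B_q=(\tau-s)\|F_\theta(x_\tau,\tau,s)-(x_1-x_0)\|_q,$$
so it vanishes as $N\to\infty$ whenever the last norm stays bounded.

### 4.2 Global Error Bound

**Theorem 1.** *Set*
$$\Xi=8r\big(I_\tau+\sqrt{VI_\tau}\big)+2r^2V\ \le\ 12r(I_\tau+V).$$
*There are random vectors $X\sim p_t$ and $X^*\sim p_s$ and an event $G$ with $\Pr(G)\ge1-\Xi$ such that, for every model and every $q$,*
$$\big\|\mathbf 1_G\,\big(f_\theta(X,t,s)-X^*\big)\big\|_q\le\mathcal E_q+\mathcal B_q.\tag{4}$$
*The triple $(X,X^*,G)$ does not depend on the model. Moreover, $\mathrm{TV}(\mathrm{law}(X_k),p_{t_k})\le\Xi$ for all $k\le N$.*

The loss enters (4) with constant one, as it does in (1). For arbitrary data with $V\le n$, the failure probability is at most $12rn(1+\log(1/\tau))$. For data of finite entropy, it is bounded independently of $n$ and $\tau$.

**Corollary 2 (one-step generation).** *Suppose $|x_0|\le R$, and let $\Pi$ be the projection onto the ball of radius $R$. For $t=1$ and $s=0$,*
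$$W_q\big(\mathrm{law}(\Pi f_\theta(x_1,1,0)),\,p_0\big)\le\mathcal E_q+\mathcal B_q+2R\,\Xi^{1/q}.$$

**Proof.** The projection is 1-Lipschitz and fixes $X^*$. Use (4) on $G$ and the bound $2R$ on its complement. ∎

If the velocity is regular, we also control the distance to the true solution function, as in (1). The coefficient of $r$ then depends only on the data.

**Corollary 3 (solution function).** *Suppose $v$ is $C^1$ on $\mathbb R^n\times[s,t]$ and $L_v$-Lipschitz in $x$. Let $A_q=\sup_{u\in[s,t]}\|(\partial_2v+\partial_1v\,v)(x_u,u)\|_q$. Then*
$$\|\mathbf 1_G(f_\theta-f)(X,t,s)\|_q\le \mathcal E_q+\tfrac12e^{L_v(t-s)}A_q(t-s)^2r+\mathcal B_q+2(\tau-s)\|x_1-x_0\|_q.$$

**Proof.** Apply (4) to $f_\theta$ and to $f$, with the same $X^*$ and $G$. It remains to bound the two terms for $f$.

The exact flow carries $p_{t_k}$ to $p_u$ for $s\le u\le t_k$. Taylor's formula therefore bounds the local Euler error by $\frac12A_q(t_k-t_{k+1})^2$ in $L^q$. The map $f(\cdot,t_{k+1},s)$ is $e^{L_v(t-s)}$-Lipschitz, and $\sum_k(t_k-t_{k+1})^2\le r(t-s)^2$. This gives the second term.

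Finally, $\|v(x_u,u)\|_q\le\|x_1-x_0\|_q$. Hence both $f(x_\tau,\tau,s)$ and $x_s$ lie within $(\tau-s)\|x_1-x_0\|_q$ of $x_\tau$ in $L^q$. ∎

### 4.3 Learned Velocity Fields

The Euler step may also use a teacher or the model's own Flow Matching prediction. As in the analysis of deterministic samplers, we then pay for the error in the velocity and in its Jacobian. Below, $\|\cdot\|_*$ is the nuclear norm and $\operatorname{sym}$ is the symmetric part of a matrix.

**Proposition 4.** *Replace $v$ in the residual and the Euler chain by a field $\hat v$ that is $C^1$ in $x$ and satisfies*
$$(t_k-t_{k+1})\operatorname{sym}\nabla\hat v(\cdot,t_k)\preceq\tfrac12\mathrm{Id}\qquad(k<N).$$
*Put $\varepsilon_k=(\hat v-v)(\cdot,t_k)$ and $\eta_k=1-t_{k+1}/t_k\le r$. Then Theorem 1 holds with $\Xi$ increased by*
$$\sum_{k<N}\Big(2\eta_k\sqrt n\,\|\varepsilon_k(x_{t_k})\|_2+2\eta_k^2\|\varepsilon_k(x_{t_k})\|_2^2+4\eta_kt_k\,\mathbb E\|\nabla\varepsilon_k(x_{t_k})\|_*\Big).$$

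The true velocity always satisfies the one-sided condition, since $\nabla v\preceq \mathrm{Id}/t$. Appendix A proves Theorem 1 and Proposition 4.

## 5 Sharpness

### 5.1 Settings

We take $t=1$ and $s=0$. The data are sparse vectors whose coordinates are independent and rarely nonzero. An Euler trajectory commits to a nonzero coordinate within a few steps. These commitments occur at mesh times, so the law of the trajectory develops thin gaps that the true marginal does not have. Each commitment costs $O(1/r)$ nats.

### 5.2 Lower Bound

**Theorem 5.** *There are absolute constants $c,r_0>0$ with the following property. Let $0<r\le r_0$ and $K\ge1$, and put $\kappa=e^{-crK}$. There is a finitely supported $p_0$ with $\mathrm{Ent}(x_0)\le K$ and $V\le K$ such that:*

*(a) $\mathrm{TV}(\mathrm{law}(X_k),p_{t_k})\ge1-\kappa$ whenever $t_k\le0.45$.*

*(b) For every $\ell>0$ and every $N$ with $t_N\le0.05$, there is a model, smooth in $x$, with*
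$$\|\Delta_\theta(x_{t_k},t_k)\|_2\le\ell\sqrt\kappa\,(t_k-t_{k+1})\qquad\text{for all }k<N.$$
*Its boundary term $\mathcal B_2$ is the smallest possible and tends to zero as $N\to\infty$. Nevertheless, with probability at least $1-\kappa$, its output $f_\theta(x_1,1,0)$ is at distance at least $\ell/5$ from the convex hull of the data.*

Appendix B gives the proof. Consider the class of data with entropy and variance at most $K$. By Theorem 1, the step $r\le1/(240K)$ lets the loss certify generation with probability $0.9$. By Theorem 5 with $\ell=5$, once $r\le r_0$ exceeds a sufficiently large multiple of $\log(1/\delta)/K$, a loss of size $\delta\le1/2$ is compatible with unit error on most samples.

### 5.3 Comparison with Other Works

Compared with (1) and the finite-step bounds in Section 2, Theorem 1 removes every regularity assumption on the network and on the true flow map. In return it allows an exceptional event, which Theorem 5 shows to be unavoidable. The two theorems also determine the worst-case total variation error of DDIM on this mesh. Over the class above, at noise levels $0<t_k\le0.45$ and for $r\le r_0$, it is $\Theta(\min\{1,rK\})$.

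Like (1), our results concern the population residual with a deterministic velocity. They do not cover conditional-velocity targets, adaptive weights, or guidance. We also do not address the companion estimate of Luo et al. on $\partial_3f_\theta$, which presupposes a differentiable network. The constants in Theorem 5 are not optimized, and its ambient dimension is exponential in $1/r$. It proves sharpness in $K$ and leaves sharpness in $n$ open.

## 6 Conclusion

We have shown that the finite-difference consistency loss controls one-step generation for arbitrary networks and arbitrary data of finite variance. The admissible step size is set by the information and variance of the data. For data with entropy and variance at most $K$, the threshold is of order $1/K$, and beyond it an exponentially small loss can coexist with failed generation.

# Appendix

## A Theoretical Analysis of the Upper Bound

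We work in the coordinates $y=x/t$ and $\gamma=(1-t)/t$. With $\varphi$ the standard Gaussian density, $x_t/t=\gamma x_0+x_1$ has density
$$P_\gamma(y)=\mathbb E\varphi(y-\gamma x_0).$$
Let $D(y)$ and $C(y)$ be the conditional mean and covariance of $x_0$ given $\gamma x_0+x_1=y$. Differentiating under the expectation gives $\nabla D=\gamma C$. Also $v=(x-D)/t$.

Write $\gamma_k=(1-t_k)/t_k$, $h_k=\gamma_{k+1}-\gamma_k$, and $Y_k=X_k/t_k$. The Euler step becomes
$$Y_{k+1}=T_k(Y_k),\qquad T_k(y)=y+h_kD_k(y).$$
Since $t_{k+1}\ge(1-r)t_k$, we have
$$h_k\le\varrho(1+\gamma_k),\qquad \varrho=\frac r{1-r}\le\min\{1,2r\}.\tag{5}$$
Define the nonnegative function
$$\omega_k=\big(h_k\gamma_k+h_k^2/2\big)\operatorname{tr}C_k-\log\det(\mathrm{Id}+h_k\gamma_kC_k).$$

**Lemma 6.** *For every measurable $g\ge0$,*
$$\int g(T_ky)\,e^{-\omega_k(y)}P_{\gamma_k}(y)\,dy\le\int g\,P_{\gamma_{k+1}}.$$

**Proof.** We drop the index $k$. Since $\nabla T=\mathrm{Id}+h\gamma C\succeq\mathrm{Id}$, the map $T$ is a diffeomorphism of $\mathbb R^n$.

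Given $y$, put $z=y-\gamma x_0$ and $\bar x=x_0-D(y)$. Then $Ty-(\gamma+h)x_0=z-h\bar x$ and $\mathbb E[z\cdot\bar x\mid y]=-\gamma\operatorname{tr}C$. By Jensen's inequality,
$$\frac{P_{\gamma+h}(Ty)}{P_\gamma(y)}=\mathbb E\big[e^{hz\cdot\bar x-h^2|\bar x|^2/2}\,\big|\,y\big]\ge e^{-(h\gamma+h^2/2)\operatorname{tr}C}.$$
Thus $e^{-\omega}P_\gamma\le(P_{\gamma+h}\circ T)\det\nabla T$. A change of variables finishes the proof. ∎

**Lemma 7.** $\displaystyle\sum_{k<N}\int\omega_kP_{\gamma_k}\le\Xi$.

**Proof.** Put $m_k=m(\gamma_k)$, and let $y\sim P_{\gamma_k}$ be the noisy observation of $x_0$. Suppose we also observe $\sqrt\eta\,x_0+z'$, with fresh Gaussian noise $z'$. By sufficiency, the pair is equivalent to one observation at amplitude $\sqrt{\gamma_k^2+\eta}$.

Given $y$, the best estimator that is affine in the second observation has error $\operatorname{tr}[C_k(\mathrm{Id}+\eta C_k)^{-1}]$. For $0\le\eta\le h_k\gamma_k$ we have $\gamma_k^2+\eta\le\gamma_{k+1}^2$, and therefore
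$$\mathbb E\operatorname{tr}\big[C_k(\mathrm{Id}+\eta C_k)^{-1}\big]\ge m\Big(\sqrt{\gamma_k^2+\eta}\Big)\ge m_{k+1}.$$
Integrating in $\eta$ gives $\mathbb E\log\det(\mathrm{Id}+h_k\gamma_kC_k)\ge h_k\gamma_km_{k+1}$. Together with (5), this yields
$$\int\omega_kP_{\gamma_k}\le\phi(\gamma_k)(m_k-m_{k+1})+\tfrac12h_k^2m_{k+1},\qquad \phi(\gamma)=\varrho\gamma(1+\gamma)+\tfrac12\varrho^2(1+\gamma)^2.$$

We now sum over $k$. Let $M=\int_0^{\gamma_N}m$. Write $\phi(\gamma_k)=\phi(0)+\int_0^{\gamma_k}\phi'$, and note that
$$0\le\phi'(\gamma)\le\varrho(2+3\gamma),\qquad\sum_{k<N:\,\gamma_k>\gamma}(m_k-m_{k+1})\le m(\gamma).$$
By (2),
$$\sum_{k<N}\phi(\gamma_k)(m_k-m_{k+1})\le\tfrac12\varrho^2V+\varrho(2M+3I_\tau).$$
Monotonicity of $m$ and (5) also give
$$\sum_{k<N}\tfrac12h_k^2m_{k+1}\le\frac\varrho2\int_0^{\gamma_N}(1+\gamma)m(\gamma)\,d\gamma=\frac\varrho2(M+I_\tau).$$
The total is at most $2r^2V+5rM+7rI_\tau$. Finally,
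$$M^2=2\int_0^{\gamma_N}m(\gamma)\int_0^\gamma m(\gamma')\,d\gamma'\,d\gamma\le2VI_\tau,$$
and $5\sqrt2<8$. ∎

**Proof of Theorem 1.** Let $\Omega_k=\sum_{j<k}\omega_j(Y_j)$. Induction with Lemma 6 shows that
$$\mathbb E\big[e^{-\Omega_k}g(Y_k)\big]\le\int g\,P_{\gamma_k}\qquad(g\ge0).\tag{6}$$
Take an independent uniform variable $U$ on $[0,1]$, and set $G=\{U\le e^{-\Omega_N}\}$. Applying (6) with $g=\omega_k$ and then Lemma 7,
$$\Pr(G^c)=\sum_{k<N}\mathbb E\big[e^{-\Omega_k}(1-e^{-\omega_k(Y_k)})\big]\le\sum_{k<N}\int\omega_kP_{\gamma_k}\le\Xi.$$
Since $\Omega_N\ge\Omega_k$, inequality (6) also gives
$$\mathbb E[\mathbf 1_G\,g(X_k)]\le\mathbb E\,g(x_{t_k})\qquad(g\ge0,\ k\le N).\tag{7}$$
Taking $g$ to be an indicator proves the total variation claim.

By (7), $p_\tau-\Pr(G,\,X_N\in\cdot\,)$ is a nonnegative measure of mass $\Pr(G^c)$. Let $\tilde X=X_N$ on $G$. On $G^c$, draw $\tilde X$ from the normalization of this measure. Then $\tilde X\sim p_\tau$.

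Draw $X^*$ from the conditional law of $x_s$ given $x_\tau=\tilde X$. The pair $(\tilde X,X^*)$ has the law of $(x_\tau,x_s)$. On $G$, identity (3) reads
$$f_\theta(X,t,s)-X^*=\sum_{k<N}\Delta_\theta(X_k,t_k)+\big(f_\theta(\tilde X,\tau,s)-X^*\big).$$
Minkowski's inequality and (7) now give (4). ∎

**Proof of Proposition 4.** The step is now $\hat T=T+h\beta$, where $\beta(y)=-t_k\varepsilon_k(t_ky)$. The hypothesis gives $\operatorname{sym}\nabla\hat T\succeq\frac12\mathrm{Id}$, so $\hat T$ is a diffeomorphism.

In the proof of Lemma 6, $\bar x$ is replaced by $\bar x-\beta$. This lowers the Jensen exponent by at most $h|\bar z\cdot\beta|+h^2|\beta|^2/2$, where $\bar z=\mathbb E[x_1\mid y]$.

Adding a skew matrix to a positive definite matrix cannot decrease its determinant. Combining this with concavity of $\log\det$ gives
$$\log\det\nabla\hat T\ge\log\det\operatorname{sym}\nabla\hat T\ge\log\det\nabla T-2h\|\nabla\beta\|_*.$$
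Lemma 6 therefore holds for $\hat T$ with the nonnegative function
$$\omega+h|\bar z\cdot\beta|+h^2|\beta|^2/2+2h\|\nabla\beta\|_*$$
in place of $\omega$. Take expectations using $h_kt_k\le2\eta_k$, $\|\bar z\|_2\le\sqrt n$, and $\nabla\beta=-t_k^2\nabla\varepsilon_k$. The proof of Theorem 1 then applies unchanged. ∎

## B Theoretical Analysis of the Lower Bound

We begin in one dimension. Set
$$\Lambda=e^{2048},\qquad b=\sqrt{\Lambda/\varrho},\qquad \pi=\frac1{1+e^{b^2/2}}.$$
Let $x_0=b$ with probability $\pi$, and $x_0=0$ otherwise. For $s=0$, inequality (5) is an equality. Put
$$u_k=b\gamma_k,\qquad d_k=u_{k+1}-u_k=\varrho(b+u_k).$$
With $\sigma(\zeta)=1/(1+e^{-\zeta})$, Bayes' rule gives
$$T_k(y)=y+d_k\,\sigma(\zeta_k(y)),\qquad \zeta_k(y)=u_ky-\tfrac12u_k^2-\tfrac12b^2.$$
For $k\ge1$ we have $\zeta_k(y)=u_k(y-a_k)$, where
$$a_k=a(u_k),\qquad a(u)=b+\frac{(u-b)^2}{2u}\ge b,\qquad a'(u)=\frac{u^2-b^2}{2u^2}<\frac12.$$

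Consider the window $\mathcal W=\{k:|u_k-b|\le1\}$, and let $N_0=1+\max\mathcal W$. As $r\to0$, uniformly over $k\in\mathcal W$,
$$d_k=o(1),\qquad u_kd_k\ge\Lambda,\qquad a_k=b+o(1),\qquad u_k|a_{k+1}-a_k|=o(1).\tag{8}$$
Also $\sum_{k\in\mathcal W}d_k=2+o(1)$ and $t_{N_0}=\frac12+o(1)$. We take $r$ small enough throughout; in particular $t_{N_0}>0.45$.

**Lemma 8.** *For every $j\ge N_0$, the density $\hat P$ of $Y_j$ and the true density $P=P_{\gamma_j}$ satisfy*
$$\int\sqrt{\hat PP}\le1-\pi/512.$$

**Proof.** For $k\in\mathcal W$, define the nested intervals
$$J_k=[a_k-1/u_k,\ a_k]\ \subset\ J_k'=[a_k-1024/u_k,\ a_k].$$
Let $S$ be the set of values of $Y_j$ along trajectories with $Y_k\in J_k$ for some $k\in\mathcal W$. Let $Q=(a_j,\infty)$. We show that $S$ has little Euler mass but substantial true mass.

*Step 1: a trajectory crosses only once.* If $Y_k>a_k$, then $Y_{k+1}>a_k+d_k/2>a_{k+1}$. Thus a trajectory above the threshold stays above it.

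If $k\in\mathcal W$ and $Y_k\in J_k'$, then (8) gives
$$u_k(Y_{k+1}-a_{k+1})\ge-1024+\Lambda\sigma(-1024)-o(1)\ge1.\tag{9}$$
Hence the events $\{Y_k\in J_k'\}$, for $k\in\mathcal W$, are disjoint, and each implies $Y_j\in Q$.

*Step 2: the Euler mass of $S$.* Fix $k\in\mathcal W$. By Step 1, a trajectory with $Y_k\le a_k$ has $\zeta_i(Y_i)\le0$ for all $i\le k$. Each $T_i$ is increasing, and it is convex where $\zeta_i\le0$. So $Y_k$ is an increasing convex function of $Y_0$ on the half-line $\{Y_k\le a_k\}$.

For $y\le1$ we have $\zeta_i(y)\le(1-b^2)/2$. By induction, the trajectory from $Y_0=0$ satisfies $Y_k\le u_ke^{(1-b^2)/2}\le1$. Therefore $J_k'$ is reached only from $Y_0>0$, where $\varphi$ is decreasing.

It follows that the density $\varphi(Y_0)/(dY_k/dY_0)$ of $Y_k$ is nonincreasing on $J_k'$. Since $J_k$ is the rightmost $1/1024$ of $J_k'$,
$$\Pr(Y_k\in J_k)\le\Pr(Y_k\in J_k')/1024.$$
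Summing over $k$ and using Step 1,
$$\hat P(S)\le\hat P(Q)/1024.\tag{10}$$

*Step 3: the true mass of $S$.* The interval $T_k(J_k)$ has length at least $d_k(\sigma(0)-\sigma(-1))\ge d_k/5$. Later steps do not shrink lengths, because $T_i'\ge1$. The images for different $k$ are disjoint, by Step 1 and injectivity. Thus $S$ has Lebesgue measure at least $(2+o(1))/5\ge0.3$.

To locate $S$, follow a trajectory through $J_k$. By (9), $\zeta_{k+1}(Y_{k+1})\ge1$. Whenever $\zeta_i(Y_i)\ge1$, the gap $Y_i-a_i$ increases in the next step by at least $d_i(\sigma(1)-\frac12)\ge d_i/5$. By induction, for all $i\ge k+1$,
$$\zeta_i(Y_i)\ge\max\{1,\ u_k(u_i-u_{k+1})/5\}.$$
At step $i$, the quantity $Y_i-u_i$ decreases by $d_i(1-\sigma(\zeta_i(Y_i)))$. Using $1-\sigma(\zeta)\le e^{-\zeta}$ and $d_i\le2d_{i-1}$, its total decrease from step $k$ onward is at most
$$d_k+d_{k+1}+2\int_0^\infty e^{-u_kw/5}\,dw=o(1).$$
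Since $|Y_k-u_k|\le1+o(1)$, we obtain $S\subset[u_j-2,u_j+2]$. The density $P$ is at least $\pi\varphi(\cdot-u_j)$, so
$$P(S)\ge0.3\,\varphi(2)\,\pi\ge\pi/64.$$
Also, $a_j\ge b$ and the Gaussian tail bound give
$$P(Q)\le\pi+\tfrac12e^{-b^2/2}\le2\pi.$$

*Step 4: conclusion.* For every measurable set $E$, the reverse triangle inequality in $L^2(E)$ gives
$$\int\big(\sqrt{\hat P}-\sqrt P\big)^2\ge\Big(\sqrt{\hat P(E)}-\sqrt{P(E)}\Big)^2.$$
If $\hat P(Q)\ge4\pi$, take $E=Q$. Otherwise (10) gives $\hat P(S)\le\pi/256$, and we take $E=S$. In both cases the left side is at least $\pi/256$. It equals $2-2\int\sqrt{\hat PP}$, which proves the lemma. ∎

**Proof of Theorem 5.** One coordinate as above has variance at most $\pi b^2$. Its entropy is at most $\pi(1+\log(1/\pi))\le\pi b^2$, and $\pi b^2\le1$.

Take $n-1=\lfloor K/(\pi b^2)\rfloor\ge K/(2\pi b^2)$ independent copies, and append a last coordinate that is identically zero. The resulting data have entropy and variance at most $K$. The Euler chain acts coordinatewise and is exact in the last coordinate.

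Let $\hat p_j$ be the density of $X_j$. For $j\ge N_0$, Lemma 8 and independence give
$$\int\sqrt{\hat p_j\,p_{t_j}}\le e^{-(n-1)\pi/512}\le e^{-K/(1024b^2)}\le\kappa,\qquad c=\frac1{1024\Lambda}.$$
Since $\min\{\hat p_j,p_{t_j}\}\le\sqrt{\hat p_jp_{t_j}}$, this proves (a).

For (b), define the smooth functions $\psi_j=\hat p_j/(\hat p_j+p_{t_j})$. For $j\ge N_0$,
$$\mathbb E\,\psi_j(x_{t_j})=\mathbb E[1-\psi_j(X_j)]=\int\frac{\hat p_jp_{t_j}}{\hat p_j+p_{t_j}}\le\frac\kappa2.\tag{11}$$
Let $\mathbf e$ be the last coordinate vector. For $k\le N$, run the Euler chain from $X_k=x$ and set
$$f_\theta(x,t_k,0)=D_N(X_N/t_N)+\ell\,\mathbf e\sum_{j=\max\{k,N_0\}}^{N-1}(t_j-t_{j+1})\psi_j(X_j).$$

The residual is zero for $k<N_0$. For $N_0\le k<N$, it equals $\ell(t_k-t_{k+1})\psi_k(x)\,\mathbf e$. Since $\psi_k^2\le\psi_k$, the required loss bound follows from (11).

At time $t_N$, the model is the posterior mean. It therefore minimizes $\mathcal B_2$, and $\mathcal B_2=\sqrt{m(\gamma_N)}\le\sqrt n/\gamma_N\to0$.

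Finally, the weights $t_j-t_{j+1}$ for $N_0\le j<N$ sum to at least $0.4$. By (11) and Markov's inequality, the weighted average of $\psi_j(X_j)$ is at least $1/2$ with probability at least $1-\kappa$. On that event, the last coordinate of $f_\theta(x_1,1,0)$ is at least $\ell/5$. This coordinate vanishes on the convex hull of the data, which proves (b). ∎
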